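\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dep}{\mathsf{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{The Price of Temporal Dependence in\\ Sparse Heavy-tailed Vector Autoregressions}
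\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantees of Halder and Michailidis for sparse vector autoregressions (VAR) with Subweibull noise contain powers of a dependence factor $\dep(A)$. We study how far this price can be lowered by any estimator. Consider stationary VAR(1) models in dimension $p$, with at most $s\le\sqrt p$ nonzero coefficients per row and $\dep(A)\le\Gamma$. The noise entries are iid from a fixed, known, unimodal law with unit variance and mild moment conditions; Weibull, Laplace and Gaussian laws qualify. Put $\ell=\min\{s,\log\Gamma\}$.

We prove two results. (i) For \emph{every} such law, the sample size needed to estimate all rows to a small constant accuracy lies, up to constants, between $s\log p+s\ell/\log(2s)$ and $s\log p+s\ell$. Thus dependence has an unavoidable price, which is logarithmic in the dependence factor and stops growing at about $s^2$ observations. (ii) For Gaussian noise the larger expression is exact. If also $\log\Gamma\le s$, and $n$ is above this sample size and at most polynomial in $p$, the minimax in-sample prediction error has order $s(\log p+\log\Gamma)/n$. The lower bounds use transition matrices with some large entries, and the estimator behind the upper bounds is not claimed to be computationally efficient.
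\end{abstract}

\section{Introduction}

Sparse vector autoregressions are a standard way to model many interacting time series from a short record. In the simplest case one observes $Z_0,\dots,Z_n\in\R^p$ from the stationary process
\begin{equation}\label{eq:var}
Z_t=AZ_{t-1}+\epsilon_t,
\end{equation}
where each row of $A$ has at most $s$ nonzero entries. Each row is a sparse regression. With iid data, order $s\log p$ observations would suffice, and the squared error would have order $s\log p/n$.

For time series, the known bounds are inflated by a measure of dependence. Basu and Michailidis \cite{BM} use the spectral density in the Gaussian case, and Wong, Li and Tewari \cite{WLT} use mixing coefficients under heavy tails. Halder and Michailidis \cite{HM} treat Subweibull noise of tail index $\gamma$ through the explicit factor
\begin{equation}\label{eq:dep}
\dep(A)=\sum_{i\ge0}\sum_{j\ge0}\|A^{i+j}\|\,\|A^j\|.
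\end{equation}
Suppose that the Subweibull norm and the least eigenvalue of the stationary covariance are of order one. For the $\ell_1$ penalty, their Proposition 4.3 then states a row-wise error of order $\dep(A)\sqrt{s\log p/n}$, once
\begin{equation}\label{eq:HM}
n\gtrsim\{\dep(A)^2s\log p\}^{2/\gamma}+(\log p)^{4/\gamma-1}.
\end{equation}

These upper bounds leave open whether any price has to be paid. There are reasons to expect that none does. A large $\dep(A)$ means that the noise is amplified, which increases the signal in the regression. Moreover, for Gaussian noise independent of the design, best subset selection has in-sample prediction error $O(s\log p/n)$ on \emph{every} design \cite{RWY}.

We show that a price is nevertheless unavoidable. Write $\ell=\min\{s,\log\Gamma\}$, where $\Gamma$ bounds $\dep(A)$. For the unimodal noise laws of Definition \ref{def:regular}, the contributions are as follows.
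\begin{itemize}
\item If $\ell\gtrsim\log s$, then fewer than order $s\ell/\log s$ observations do not suffice to estimate even one specified coefficient. This holds for each noise law, even when the law is known (Proposition \ref{prop:any}).
\item For $N(0,I)$ noise, $\ell\gtrsim\log n$ and $n\ge s\ell$, every estimator has worst-case in-sample prediction error at least of order $s\ell/n$ (Proposition \ref{prop:gauss}).
\item For $s^2\le p$, order $s(\log p+\ell)$ observations suffice for constant accuracy, even when $\Gamma=\infty$. Hence the sample complexity is determined up to constants for Gaussian noise, and up to a factor $\log(2s)$ for the other laws (Propositions \ref{prop:upper} and \ref{prop:minimax}).
\end{itemize}

\subsection{Organization of the paper.}

Section \ref{sec:model} defines the model and the losses. Section \ref{sec:background} collects tools on noise and dependence. Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:upper} gives the upper bounds and compares the results with earlier work. The proofs are in the appendix.

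\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and TV for total variation distance. A matrix is stable if its spectral radius is less than one. For a matrix function $\Phi$ on the unit circle, $\Phi\epsilon$ is the sequence obtained by applying the filter with transfer function $\Phi$ to $\epsilon$. Thus the stationary solution of \eqref{eq:var} is $\Psi_A\epsilon$, where $\Psi_A(z)=(I-zA)^{-1}$. Positive constants $c,C,c_1,\dots$ depend only on the noise law, and unnumbered ones may change between occurrences.

\section{Model Formulation.}\label{sec:model}

\begin{definition}\label{def:regular}
A law $\nu$ on $\R$ is \emph{regular} if it has mean zero, variance one and a finite fourth moment, is unimodal about some point $\mu$, and satisfies $\int|x-\mu|^{-\theta}\,d\nu(x)<\infty$ for some $\theta\in(0,1]$.
\end{definition}

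After standardization, the Gaussian and Laplace laws are regular. So are the Weibull laws of every shape, the family used in the experiments of \cite{HM}, and the symmetric Weibull laws of shape at most one. Discrete laws are not regular.

Fix a regular $\nu$. By \emph{$\nu$-noise} we mean a vector sequence whose entries are iid with law $\nu$, across both time and coordinates. The noise in \eqref{eq:var} is always $\nu$-noise. For $1\le s\le p$ and $3\le\Gamma\le\infty$, let
\[
\cV=\{A\in\R^{p\times p}:\ A\text{ is stable},\ \text{its rows are $s$-sparse},\ \dep(A)\le\Gamma\},
\qquad \ell=\min\{s,\log\Gamma\}.
\]
As in \cite{HM}, the size of the entries is restricted only through $\dep(A)$.

An estimator $\hat A$ is a possibly randomized function of $Z_0,\dots,Z_n$. It may use $\nu$, $s$ and $\Gamma$. With $\Delta_j^\top$ the $j$th row of $\hat A-A$, the estimation and prediction errors considered in \cite{HM} are
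\[
\Est=\max_j\|\Delta_j\|,\qquad
\Pred=\max_j\frac1n\sum_{t=1}^n(\Delta_j^\top Z_{t-1})^2 .
\]
We define $\Pred^+$ like $\Pred$, but summing only over $t>n/2$. Clearly $\Pred^+\le\Pred$.

\section{Background on Noise and Dependence.}\label{sec:background}

\subsection{Regular Noise.}

By Khinchin's theorem \cite[Section V.9]{Feller}, a variable with law $\nu$ can be written as
\begin{equation}\label{eq:khinchin}
\mu+\sigma\xi,\qquad \xi\sim\mathrm{Unif}[0,1]\text{ independent of }\sigma .
\end{equation}
Regularity gives $\E\sigma^2<\infty$ and $\E|\sigma|^{-\theta}<\infty$. Conditionally on the $\sigma$'s, a finite block of noise is uniform on a box. The next two facts follow from this representation.

\begin{proposition}[Anti-concentration]\label{prop:anti}
Let $P_j(x)=\sum_{|\alpha|=k}c_{j\alpha}x^\alpha$ be finitely many real homogeneous polynomials of degree $k\ge1$. Let $\epsilon$ have iid entries with law $\nu$, and put $\Phi=\sum_jP_j(\epsilon)^2$ and $\Phi_*=\sum_{j,\alpha}\alpha!\,c_{j\alpha}^2$. For $0<u\le1/2$,
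\[
\PP\{\Phi<(u/k)^{Ck}\Phi_*\}\le u .
\]
\end{proposition}

\begin{proposition}[Small linear perturbations]\label{prop:perturb}
Let $n\ge2$ and $q\le n$. Let $A\in\R^{q\times q}$ satisfy $\sum_{k>n^5}\|A^k\|\le1$, and let $\epsilon$ be $\nu$-noise in $\R^q$, independent of a $\sigma$-field $\cG$. Suppose that each entry of $e_t$ is an affine function of the sequence $\epsilon$ with $\cG$-measurable, square-summable coefficients, and that $\sup_t\E\|e_t\|^2\le\eta^2$. Then the conditional laws, given $\cG$, of
\[
(\Psi_A\epsilon)_{0\le t\le n}\quad\text{and}\quad(\Psi_A(\epsilon+e))_{0\le t\le n}
\]
have expected TV distance at most $Cn^{14}\eta^{\theta/4}$.
\end{proposition}

\subsection{The Dependence Factor.}

From \eqref{eq:dep}, both $\sum_k\|A^k\|$ and $\sum_k\|A^k\|^2$ are at most $\dep(A)$. In the other direction,
\begin{equation}\label{eq:resolvent}
\sup_{|z|\le1}\|\Psi_A(z)\|\le H\quad\Longrightarrow\quad\|A\|\le H,\qquad\dep(A)\le36H^6 .
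\end{equation}
Indeed, Cauchy's estimate gives $\|A\|\le H$. A Neumann series then gives $\|\Psi_A(z)\|\le2H$ for $|z|\le1+1/(2H^2)$. By Cauchy's estimate again, $\sum_k\|A^k\|\le6H^3$, and $\dep(A)$ is at most the square of this sum.

\begin{example}\label{ex:chain}
Exponentially large dependence factors occur in simple models. Let $A$ have $0.6$ on the diagonal and on the first subdiagonal, and zeros elsewhere. Its rows are $2$-sparse and its spectral radius is $0.6$. Yet $\dep(A)\ge\|(I-A)^{-1}\|\ge1.5^{p-1}$.
\end{example}

Whatever the size of $\dep(A)$, stationarity limits how quickly a Gram determinant can grow.

\begin{proposition}[Growth of Gram determinants]\label{prop:det}
Let $x_t=\sum_{j\ge0}M_j\epsilon_{t-j}\in\R^s$, where $\epsilon$ is $\nu$-noise of any finite dimension and $\sum_j\|M_j\|<\infty$. Put $S_k=\sum_{t=1}^kx_tx_t^\top$. For $s\le n_0\le n$ and $0<u\le1/2$, with probability at least $1-2u$,
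\[
\det S_n\le(en/n_0)^{Cs^2}(n/u)^{Cs}\det S_{n_0}.
\]
The constant does not depend on the matrices $M_j$.
\end{proposition}

\section{Lower Bounds for Sparse VAR.}\label{sec:lower}

\begin{proposition}[Every regular noise law]\label{prop:any}
Let $\nu$ be regular, $2\le s\le p$ and $\ell\ge C\log s$. If $n\le cs\ell/\log s$, then every estimator satisfies
\[
\sup_{A\in\cV}\PP_A\{|\hat A_{12}-A_{12}|\ge1\}\ge1/3 .
\]
\end{proposition}

\begin{proposition}[Gaussian noise]\label{prop:gauss}
Let $\nu=N(0,1)$, $2\le s\le p$, $n\ge s\ell$ and $\ell\ge C\log n$. Then every estimator satisfies
\[
\sup_{A\in\cV}\PP_A\Big\{\Pred^+\ge c\,\frac{s\ell}n\Big\}\ge\frac13,
\qquad
\sup_{A\in\cV}\PP_A\Big\{|\hat A_{11}-A_{11}|\ge c\,\frac{s\ell}n\Big\}\ge\frac13 .
\]
\end{proposition}

Both results rest on a single device. About $s$ very persistent regressors, with small unknown coefficients, conceal a band of frequencies of width about $s/n$. Two models that agree outside this band then cannot be distinguished.

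Call a filter $\Pi$ \emph{admissible} if it is a constant permutation matrix, or if $\nu$ is Gaussian and $\Pi$ is a real filter that is unitary at every frequency. In either case, $\Pi\epsilon$ is $\nu$-noise whenever $\epsilon$ is, and the two sequences have the same closed linear span.

\begin{proposition}[Concealing a band]\label{prop:mask}
There is a constant $C_0$ with the following property. Let $2\le s\le\min\{n,p\}$, $H\ge1$, $s\ge C_0\log(nH)$ and $q\le s/2$. Put
\[
\rho=s/(40n),\qquad\cB=\{\omega:\mathrm{dist}(\omega,\pi\mathbb Z)\le\rho\}.
\]
Let $A_0,A_1\in\R^{q\times q}$ have spectral radius at most $1-n^{-2}$, and let $\Psi_i=\Psi_{A_i}$ have norm at most $H$ on the closed unit disc. Suppose that, for an admissible $\Pi$,
\[
\|(\Psi_1^{-1}\Psi_0-\Pi)(e^{\mathrm i\omega})\|\le n^{-C_0}\qquad(\omega\notin\cB).
\]
Then there are two priors on stable $p\times p$ matrices with $s$-sparse rows and $\dep(A)\le(nH)^{C_0}$, and a partition $Z_t=(Y_t,w_t,\text{rest})$ with $\dim Y_t=q$ and $\dim w_t\le s/2$, such that:
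\begin{enumerate}
\item[(a)] Under prior $i\in\{0,1\}$, the first $q$ rows of $A$ have the block form $[A_i,\ *,\ 0]$.
\item[(b)] Both mixture laws $\PP_0,\PP_1$ of the data are within TV distance $0.1$ of one law $\QQ$. Under $\QQ$, $Y=\Psi_0\epsilon+Gw$ for a random matrix $G$ and $\nu$-noise $\epsilon$ independent of $(G,w)$.
\end{enumerate}
\end{proposition}

\begin{remark}
The filter $\Psi_1^{-1}\Psi_0$ equals $I$ at $z=0$, and its derivative there is $A_0-A_1$. We therefore need a stable, stably invertible filter with a nonzero derivative at the origin that is nearly admissible off the band. For Gaussian noise we use a filter that only changes phases off the band. Phase changes are generally identifiable under non-Gaussian noise \cite{LR}, so Proposition \ref{prop:any} needs a different construction. There we use a $3\times3$ filter of determinant one which, off the band, permutes three noise sequences cyclically.
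\end{remark}

\begin{remark}
The hard instances have identity noise covariance, and all their nonzero coefficients lie in a known $s\times s$ block. The difficulty therefore comes neither from weak excitation nor from searching for the support. Some auxiliary rows have entries that are exponentially large in $\ell$.
\end{remark}

\section{Upper Bounds and Minimax Rates.}\label{sec:upper}

\begin{proposition}\label{prop:upper}
Let $n\ge\max\{4,2s\}$ and $r_n=s\{\log(np)+\ell\}/n$. For each bound below there is an estimator that satisfies it with probability at least $1-1/n$, for every $A\in\cV$.
\begin{enumerate}
\item[(a)] For regular $\nu$: $\min\{\Est^2,1\}\le Cr_n$.
\item[(b)] For Gaussian $\nu$: $\Pred^+\le Cr_n$.
\item[(c)] For Gaussian $\nu$: $\Pred\le Cr_n$ if $\log\Gamma\le s$, and $\Pred\le Cr_n\log(en/s^2)$ if $\log\Gamma>s$ and $n\ge2s^2$.
\end{enumerate}
\end{proposition}

Fix a sufficiently small absolute constant $c_0>0$. Let $n^*$ be the least $n$ for which some estimator has $\Est\le c_0$ with probability at least $3/4$ throughout $\cV$. Say that a loss has \emph{minimax order} $r$ if two conditions hold: some estimator keeps it below $Cr$ with probability at least $3/4$ throughout $\cV$, and every estimator has worst-case probability at least $1/3$ of a loss of at least $cr$.

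\begin{proposition}\label{prop:minimax}
Let $p\ge C$, $s^2\le p$ and $3\le\Gamma\le\infty$.
\begin{enumerate}
\item[(a)] For every regular $\nu$,
\[
cs\Big(\log p+\frac{\ell}{\log(2s)}\Big)\le n^*\le Cs(\log p+\ell).
\]
For Gaussian $\nu$, $n^*$ has order $s(\log p+\ell)$.
\item[(b)] Let $\nu$ be Gaussian and $Cs(\log p+\ell)\le n\le p^{10}$. Then $\Pred^+$ has minimax order
\[
\frac sn\big(\log p+\min\{s,\log\Gamma\}\big).
\]
The same holds for $\Pred$ if $\log\Gamma\le s$. If $\log\Gamma>s$, it holds for $\Pred$ up to a factor $\log(en/s^2)$ in the upper bound.
\end{enumerate}
\end{proposition}

\begin{example}
For the chain of Example \ref{ex:chain}, condition \eqref{eq:HM} asks for exponentially many observations, while $O(\log p)$ suffice. On the other hand, take $s=\lfloor\sqrt p\rfloor$ and $\Gamma=e^s$. Iid data would require order $\sqrt p\log p$ observations. The VAR requires order $p$ with Gaussian noise, and at least order $p/\log p$ with Weibull noise.
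\end{example}

\subsection{Comparisons to Previous Work.}

\noindent\textbf{Comparison with \cite{HM,BM,WLT}.}
For row-sparse VAR(1) models with regular noise, the power $\dep(A)^{4/\gamma}$ in \eqref{eq:HM} can be lowered to a logarithm, and the exponents involving $\gamma$ can be removed. The dependence factor cannot be dropped altogether. In the setting of Proposition \ref{prop:minimax}(b) with $\log\Gamma\le s$, the best possible multiplicative price in the prediction error is $1+\log\Gamma/\log p$. These statements concern arbitrary estimators. They give no new upper bound for the LASSO or the Dantzig selector.

\medskip\noindent\textbf{Comparison with system identification.}
Simchowitz et al.\ \cite{SMTJR} analyze least squares for dense systems without mixing arguments. Their bound contains a log-determinant of Gramians, and our term $s\log\Gamma$ is a sparse counterpart of it. Their lower bound, for scaled orthogonal matrices, has no such term. Our lower bounds show that a term of this kind is necessary for stationary VARs, and Proposition \ref{prop:det} shows that it saturates. Ziemann and Tu \cite{ZT} obtain iid-type rates after a burn-in governed by mixing. The exponential lower bounds of Tsiamis and Pappas \cite{TP} use noise that does not excite every coordinate. Tu, Frostig and Soltanolkotabi \cite{TFS} prove a lower bound quadratic in the dimension, but for the risk on a fresh trajectory.

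\medskip\noindent\textbf{Comparison with adaptive regression.}
A logarithm of the largest design eigenvalue already appears in the consistency condition of Lai and Wei \cite{LW}. The closest lower bounds that we know are those of Khamaru et al.\ \cite{KDLMW} and, in continuous time, Lattimore \cite{Lat}. They show that logarithmic losses are unavoidable for suitably chosen adaptive covariates. Here the covariates must be the lagged values of one stationary linear system with iid noise. Our bounds also apply to an unweighted coefficient error, and Proposition \ref{prop:any} applies to non-Gaussian laws.

\medskip\noindent\textbf{Comparison with \cite{MS,Nickell}.}
Persistent controls are known to bias least squares when there is feedback. Nickell \cite{Nickell} showed this for dynamic panels. Mikusheva and S{\o}lvsten \cite{MS} find a bias of order $s/n$ with $s$ controls, and remove it when the feedback lasts finitely many periods. Our construction uses persistent controls in a related way. The resulting error in Proposition \ref{prop:gauss} is larger by the factor $\ell$, and no estimator removes it.

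\section{Discussion}

Heavy tails do not remove the price of dependence, and for a fixed regular law they do not increase its order beyond the Gaussian one. The price exceeds the usual $s\log p$ only when $\Gamma$ is superpolynomial in $p$. Thus, for polynomial $\Gamma$, order $s\log p$ observations are enough in our setting.

Several questions are not settled here. For non-Gaussian noise, a factor $\log(2s)$ separates the two bounds on $n^*$. We do not determine the rate of $\Est$ for all $n$, or the price when $\|A\|$ is bounded by a constant. Discrete noise is not covered. Finally, we do not know whether the upper bounds can be attained in polynomial time.

\appendix
\section{Proofs of propositions.}

\subsection{Proof of Proposition \ref{prop:anti}.}

Assume $\Phi_*>0$, and condition on the variables $\sigma_i$ in \eqref{eq:khinchin}. As a polynomial in $\xi$, $P_j$ has top-degree part $\sum_\alpha c_{j\alpha}\sigma^\alpha\xi^\alpha$. The monic orthogonal polynomial of degree $a$ on $[0,1]$ has squared norm $(2a+1)^{-1}\binom{2a}a^{-2}\ge48^{-a}$. Expanding in products of these polynomials and using $\alpha!\le k^k$, we get
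\[
\E[\Phi\mid\sigma]\ge(48k)^{-k}\Phi_*W,\qquad W=\sum_\alpha\pi_\alpha\sigma^{2\alpha},
\]
where the weights $\pi_\alpha=\alpha!\sum_jc_{j\alpha}^2/\Phi_*$ sum to one. By the inequalities of Jensen and H\"older,
\[
\E W^{-\theta/(2k)}\le\sum_\alpha\pi_\alpha\E\prod_i|\sigma_i|^{-\theta\alpha_i/k}\le\E|\sigma|^{-\theta}.
\]
Hence $W\ge(cu)^{2k/\theta}$ except with probability $u/2$.

The Carbery--Wright inequality \cite[Theorem 8]{CW} states that $\PP\{|f|\le x\E|f|\}\le Cdx^{1/d}$ for a nonzero polynomial $f$ of degree at most $d$, under any log-concave probability measure, with an absolute constant. Apply it to $\Phi$ given $\sigma$. This gives $\Phi\ge(cu/k)^{2k}\E[\Phi\mid\sigma]$ except with probability $u/2$. The three bounds together prove the claim. \qed

\subsection{Proof of Proposition \ref{prop:perturb}.}

We may assume $\eta\le1$.

\step{Step 1: Reduction to finitely many coordinates.}
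Put $N=n^5$. Let $e'_t=e_t$ for $-N\le t\le n$ and $e'_t=0$ otherwise, and then add $\sum_{k>N}A^ke_{-k}$ to $e'_0$. The sequences $\Psi_Ae$ and $\Psi_Ae'$ agree on $[0,n]$.

Stack $(\epsilon_t)_{-N\le t\le n}$ into $x\in\R^D$, where $D\le n^7$. Condition on $\cG$ and on all the other innovations. Then $e'=Mx+b$ with $M$ and $b$ fixed, and
\[
\E(\|M\|_F^2+\|b\|^2)=\E\|e'\|^2\le4D\eta^2 .
\]
It suffices to compare the conditional laws of $x$ and $x+Mx+b$.

\step{Step 2: Perturbing a cube.}
Condition also on the $\sigma_i$ belonging to $x$, and let $\Lambda=\eta^{-1/4}$. Except with probability $CD\Lambda^{-\theta}$,
\[
\|M\|_F+\|b\|\le\Lambda\sqrt D\,\eta,\qquad\Lambda^{-1}\le|\sigma_i|\le\Lambda\quad\text{for all }i .
\]
In the coordinates $\xi\in[0,1]^D$, the perturbation is an affine map $\xi\mapsto\xi+M'\xi+b'$. On the event above, both $\|M'\|$ and the displacement of any point of the cube are at most $\eta'=CD\Lambda^3\eta=CD\eta^{1/4}$.

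If $\eta'<1/2$, the image of $[\eta',1-\eta']^D$ lies in the unit cube, and $|\det(I+M')|\ge(1-\eta')^D$. The minimum of the two densities therefore has integral at least $(1-2\eta')^D(1-\eta')^D$. So the TV distance is at most $3D\eta'$, which is also trivially true if $\eta'\ge1/2$. Averaging gives the bound $CD^2\eta^{\theta/4}$. \qed

\subsection{Proof of Proposition \ref{prop:det}.}

The failure event is an open condition on $(x_1,\dots,x_n)$. By the portmanteau theorem, we may therefore assume that only finitely many $M_j$ are nonzero. The matrix $X_k(\epsilon)$ with rows $x_1^\top,\dots,x_k^\top$ is then linear in a finite block of noise. Substitute independent standard complex Gaussians $g$ for this block, and put
\[
D_k=\E\det\{X_k(g)^*X_k(g)\}.
\]
By the Cauchy--Binet formula, $\det S_k$ is the sum of the squared $s\times s$ minors of $X_k$. The monomials $g^\alpha$ are orthogonal with squared norm $\alpha!$. Thus $D_k$ is the quantity $\Phi_*$ of Proposition \ref{prop:anti} for $\Phi=\det S_k$.

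\step{Step 1: An inequality for exponential sums.}
We need an estimate of Tur\'an type \cite{Turan}. If $f(t)=\sum_{l=1}^sa_l\lambda_l^t$ with $|\lambda_l|=1$, then
\begin{equation}\label{eq:turan}
\sum_{t=1}^n|f(t)|^2\le K\sum_{t=1}^{n_0}|f(t)|^2,\qquad K=n(6en/n_0)^{2s}.
\end{equation}
To prove it, interpolate $x^j$ at $\lambda_1,\dots,\lambda_s$ in Newton's form. The divided difference of order $k$ is a sum of $\binom jk$ monomials in the $\lambda_l$, each of modulus one. The coefficients of $\prod_{l\le k}(x-\lambda_l)$ have absolute sum at most $2^k$. Hence, for $0\le j\le J$ and $J\ge s$,
\[
|f(j)|\le(2eJ/s)^s\max_{0\le i<s}|f(i)| .
\]
Let $b=\lfloor n_0/s\rfloor$ and $J=\lceil n/b\rceil$, so that $s\le J\le\min\{n,3sn/n_0\}$. Apply the last bound to $j\mapsto f(t_0+jb)$ for each $t_0\in\{1,\dots,b\}$. The first $s$ points of these progressions are distinct and lie in $[1,n_0]$. Squaring and summing proves \eqref{eq:turan}.

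\step{Step 2: A positive mixture.}
The discrete Fourier transform in time is unitary. So we can write $x_t(g)=\sum_l\lambda_l^th_l\hat g_l$, where $|\lambda_l|=1$, $h_l\in\mathbb C^s$, and the $\hat g_l$ are independent standard complex Gaussians. For a set $L$ of $s$ indices, let $E_{k,L}=(\lambda_l^t)_{t\le k,\,l\in L}$ and $H_L=(h_l)_{l\in L}$. Expand each minor of $X_k(g)$ by Cauchy--Binet. The products $\prod_{l\in L}\hat g_l$ are orthonormal, so
\[
D_k=\sum_{|L|=s}|\det H_L|^2\det(E_{k,L}^*E_{k,L}).
\]
By \eqref{eq:turan}, $E_{n,L}^*E_{n,L}\preceq KE_{n_0,L}^*E_{n_0,L}$ for every $L$. Hence $D_n\le K^sD_{n_0}$.

\step{Step 3: Returning to the original noise.}
Let $P$ be the orthogonal projection onto the span of the $ns$ linear forms defining $X_n$. Then $X_n(\epsilon)=X_n(P\epsilon)$ and $\E\|P\epsilon\|^2\le ns$.

A homogeneous polynomial $f$ of degree $s$ satisfies $|f(v)|^2\le\E|f(g)|^2$ for every unit vector $v$. To see this, rotate $v$ to the first basis vector and keep only the coefficient of $g_1^s$. Consequently
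\[
\det S_n\le\|P\epsilon\|^{2s}D_n\le(ns/u)^sD_n
\]
except with probability $u$. By Proposition \ref{prop:anti}, $D_{n_0}\le(s/u)^{Cs}\det S_{n_0}$ except with probability $u$. Combine these bounds with Step 2. \qed

\subsection{Proof of Proposition \ref{prop:mask}.}

Taking $C_0$ large forces $s$ and $n$ to be large. Put $\eta=n^{-60/\theta}$.

By \eqref{eq:resolvent}, $\|A_i\|\le H$. Apply the inequality $\|M^{-1}\|\le\|M\|^{q-1}/|\det M|$ to $M=\lambda I-A_i$ on the circle $|\lambda|=1-n^{-2}/2$. Cauchy's formula gives
\[
\|A_i^k\|\le(4Hn^2)^q(1-n^{-2}/2)^k .
\]
The prefactor is at most $e^{n^2}$, so $\sum_{k>n^5}\|A_i^k\|\le1$. Proposition \ref{prop:perturb} therefore applies to both matrices. A perturbation of size $2\eta$ costs at most $C/n$ in TV.

\step{Step 1: The priors.}
Let $\omega_k=2\pi k/(3n+1)$ for $0\le k\le3n$, and let $J=\{k:\mathrm{dist}(\omega_k,\pi\mathbb Z)\le2\rho\}$. Then $|J|\le16\rho n/\pi+2\le s/4$. Put $\tau=H^2n^{C_1}$, with $C_1$ chosen in Step 2, and $r=(1-\tau^{-2})^{1/2}$.

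Let $R$ be block diagonal, with one block for each $k\in J$, equal to $r$ times the planar rotation by $\omega_k$. Let $G$ be a $q\times2|J|$ matrix with iid $N(0,\eta^2/n^2)$ entries, independent of the noise. Under prior $i$, take
\[
\begin{bmatrix}A_i&GR-A_iG\\0&R\end{bmatrix}
=\begin{bmatrix}I&G\\0&I\end{bmatrix}
\begin{bmatrix}A_i&0\\0&R\end{bmatrix}
\begin{bmatrix}I&-G\\0&I\end{bmatrix},
\]
pad it with zeros to size $p$, and condition on $\|G\|\le1$. This matrix $A$ is stable, has $s$-sparse rows, and satisfies (a). Also $\|\Psi_A\|\le8\tau^2$ on the closed disc. So \eqref{eq:resolvent} gives $\dep(A)\le(nH)^{C_0}$ when $C_0$ is large relative to $C_1$.

The conditioning changes each mixture by at most $\E\|G\|_F^2\le\eta^2$ in TV, so we now omit it. We also omit the padded coordinates, which are independent noise under both priors.

Let $\epsilon$ and $\epsilon^w$ be the innovations of $Y$ and $w$. Then
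\[
w=\Psi_R\epsilon^w,\qquad Y=Gw+\Psi_i(\epsilon-G\epsilon^w).
\]
Let $\QQ_i$ be the law of the data when $Y$ is replaced by $Gw+\Psi_i\epsilon$. Since $\E\|G\epsilon_t^w\|^2\le\eta^2$, Proposition \ref{prop:perturb} with $\cG=\sigma(G,\epsilon^w)$ gives $\mathrm{TV}(\PP_i,\QQ_i)\le C/n$. It remains to compare $\QQ_0$ and $\QQ_1$.

\step{Step 2: The coordinates of $w$ nearly span the band.}
Consider Dolph's window \cite{Dolph},
\[
K(x)=\frac{T_{2n}(\cos(x/2)/\cos(\rho/2))}{T_{2n}(1/\cos(\rho/2))},
\]
where $T_{2n}$ is the Chebyshev polynomial. It is a trigonometric polynomial of degree $n$, with $K(0)=1$ and $|K|\le1$. Since $\operatorname{arccosh}(\sec x)\ge x$, we have $|K(x)|\le2e^{-n\rho}$ for $\rho\le|x|\le\pi$.

For $0\le t\le n$, the function $x\mapsto e^{\mathrm itx}K(x-\omega)$ has frequencies in $[-n,2n]$. Interpolate it at the $3n+1$ nodes $\omega_k$ and evaluate at $x=\omega$. This gives
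\begin{equation}\label{eq:interp}
e^{\mathrm it\omega}=\sum_ka_k(\omega)e^{\mathrm it\omega_k},\qquad
a_k(\omega)=\frac{K(\omega_k-\omega)}{3n+1}\sum_{j=-n}^{2n}e^{\mathrm ij(\omega-\omega_k)}.
\end{equation}
Here $|a_k|\le1$. If $\omega\in\cB$ and $k\notin J$, then $|a_k(\omega)|\le2e^{-s/40}$.

View block $k$ of $w_t$ as a complex number $w_t^{(k)}$. Its real part has variance $\tau^2$, and
\[
\E|w_t^{(k)}-e^{\mathrm it\omega_k}w_0^{(k)}|^2=4\tau^2(1-r^t)\le4t .
\]
Proposition \ref{prop:anti} in degree one extends to infinite linear forms by taking limits. Together with Markov's inequality, it gives an event $\Omega$, determined by $w$ and of probability at least $1-C/n$, on which
\[
\min_{k\in J}|w_0^{(k)}|\ge\tau n^{-C},\qquad
\sum_{k\in J}\sum_{t=0}^n|w_t^{(k)}-e^{\mathrm it\omega_k}w_0^{(k)}|\le n^4 .
\]
In \eqref{eq:interp}, replace $e^{\mathrm it\omega_k}$ by $w_t^{(k)}/w_0^{(k)}$ for $k\in J$, and move the remaining terms into the remainder. On $\Omega$, for $\omega\in\cB$ and $0\le t\le n$, we obtain
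\begin{equation}\label{eq:span}
e^{\mathrm it\omega}=v(\omega)^\top w_t+d_t(\omega),\qquad
\|v(\omega)\|+|d_t(\omega)|\le\frac{n^C}\tau+8ne^{-s/40}\le\frac{\eta^2}{4n^2H^2}.
\end{equation}
The complex quantities $v$ and $d_t$ depend only on $w$ and $\omega$. The last inequality holds if we choose first $C_1$ and then $C_0$ large.

\step{Step 3: Splitting the difference between the models.}
Put $\epsilon'=\Pi\epsilon$. Then
\[
\Psi_0\epsilon=\Psi_1(\epsilon'+e)+b,\qquad
e=1_{\cB^c}(\Psi_1^{-1}\Psi_0-\Pi)\epsilon,\qquad
b=1_{\cB}(\Psi_0-\Psi_1\Pi)\epsilon .
\]
We have $\E\|e_t\|^2\le qn^{-2C_0}\le\eta^2$ and $\E\|b_t\|^2\le4qH^2\le2nH^2$.

The process $b$ is independent of $w$, and its spectrum lies in $\cB$. Insert \eqref{eq:span} into its spectral representation and take real parts. On $\Omega$ this gives
\[
b_t=G'w_t+b'_t\qquad(0\le t\le n),
\]
where $G'$ and $b'_t$ are linear in $\epsilon'$ given $w$. Set $G'=0$ and $b'_t=0$ off $\Omega$. Both $\|G'\|_F$ and $\|b'_t\|$ have $L^2$ norm at most $\eta^2/(2nH)$.

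Define $e'_0=b'_0$, $e'_t=b'_t-A_1b'_{t-1}$ for $1\le t\le n$, and $e'_t=0$ otherwise. Then $\E\|e'_t\|^2\le\eta^2$. On $\Omega$, for times in $[0,n]$,
\[
Gw+\Psi_0\epsilon=(G+G')w+\Psi_1(\epsilon'+e+e').
\]

\step{Step 4: Removing the two perturbations.}
Given $(\epsilon,w)$, the matrix $G+G'$ is a translate of the Gaussian matrix $G$. Replacing it by $G$ costs at most $(n/\eta)\E\|G'\|_F\le\eta$ in TV. Proposition \ref{prop:perturb}, applied to $\epsilon'$ with $\cG=\sigma(G,w)$, then removes $e+e'$ at a cost of $C/n$. The resulting law is $\QQ_1$. Hence $\mathrm{TV}(\QQ_0,\QQ_1)\le C/n$, and (b) holds with $\QQ=\QQ_0$. \qed

\subsection{Proof of Propositions \ref{prop:any} and \ref{prop:gauss}.}

Put $m=\lfloor c_1\ell\rfloor$, with $c_1$ small. In Steps 1 and 2 we assume
\begin{equation}\label{eq:range}
s\le n,\qquad m\ge2C_0\log n,\qquad m\text{ exceeds a large constant}.
\end{equation}
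These conditions are checked in Steps 3 and 4.

\step{Step 1: A scalar filter.}
Let $\chi_k=\exp\{\mathrm i\pi(2k-1-m)/(2m)\}$ for $1\le k\le m$. Define
\[
\delta=\frac s{320n}=\frac\rho8,\qquad
V(\zeta)=\prod_{k=1}^m\frac{\zeta+2\delta\chi_k}{\zeta+\delta\chi_k},\qquad
h=\delta\sum_k\chi_k=\frac\delta{\sin(\pi/2m)} .
\]
This is a ratio of two Butterworth polynomials \cite{Butterworth}, and it has real coefficients. We have $2m\delta/\pi\le h\le m\delta$, so $h\ge sm/(600n)$.

The numbers $-\chi_k^2$ are the roots of $x^m=-1$. Therefore
\begin{equation}\label{eq:modulus}
|V(\mathrm iy)|^2=\frac{y^{2m}+(2\delta)^{2m}}{y^{2m}+\delta^{2m}} .
\end{equation}
This lies in $[1,4^m]$ for all real $y$, and in $[1,1+4^{-m}]$ for $|y|\ge4\delta$. The zeros and poles of $V$ are in the open left half-plane. By the maximum principle, $1\le|V|\le2^m$ in the closed right half-plane.

Since $|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$,
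\begin{equation}\label{eq:log}
|\log V(\zeta)-h/\zeta|\le5m\delta^2/|\zeta|^2\qquad(|\zeta|\ge4\delta).
\end{equation}
Also $V'(1)/V(1)=-\sum_k\delta\chi_k/\{(1+\delta\chi_k)(1+2\delta\chi_k)\}$, which is within $4m\delta^2$ of $-h$. As $\delta\le1/320$, these estimates give
\begin{equation}\label{eq:one}
V(1)\ge e^{h/2},\qquad4|V'(1)/V(1)|\ge3h .
\end{equation}

From now on put $\zeta=(1-z)/(1+z)$. This maps the unit disc onto the right half-plane, with $\zeta(0)=1$, $\zeta'(0)=-2$, $\zeta(-z)=1/\zeta(z)$ and $\zeta(e^{\mathrm i\omega})=-\mathrm i\tan(\omega/2)$. For $\omega\notin\cB$, both $|\zeta|$ and $|1/\zeta|$ are at least $4\delta$.

As a function of $z$, $V(\zeta)$ is a ratio of polynomials of degree $m$. The reciprocals of their roots are $(1-x\chi_k)/(1+x\chi_k)$ with $x\in\{\delta,2\delta\}$. Since $\operatorname{Re}\chi_k\ge1/m$, these have modulus at most $1-\delta/m\le1-n^{-2}$.

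\step{Step 2: From a filter to two transition matrices.}
Suppose that $U$ is a real rational $k\times k$ function, $k\le3$, with these properties:
\begin{itemize}
\item $U(0)=I$.
\item Its entries have a common denominator $Q$ of degree $d\le6m$, and numerators of degree at most $d$.
\item Neither $Q$ nor $\det U$ vanishes in $|z|<(1-n^{-2})^{-1}$.
\item $\|U\|$ and $\|U^{-1}\|$ are at most $e^{Cm}$ on the closed unit disc.
\end{itemize}

We use the backward shift realization. Give $\mathcal K=\{P/Q:P\text{ real},\ \deg P<d\}$ the norm of the Hardy space $H^2$. The map $f\mapsto(f-f(0))/z$ sends the entries of $U$ into $\mathcal K$, and is a contraction on $\mathcal K$. Its eigenvectors are multiples of $1/(1-\lambda z)$, so its eigenvalues are reciprocals of roots of $Q$.

In an orthonormal basis, let $F_0^\top$ be the matrix of this map, and let $e_0$ represent evaluation at $0$, so that $\|e_0\|\le1$. A function with coordinate vector $b$ equals $b^\top(I-zF_0)^{-1}e_0$. Put $F=I_k\otimes F_0$ and $E=I_k\otimes e_0$. Applying the representation to each entry of $U$, shifted twice, gives
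\[
I-U(z)=-zU'(0)+z^2B(I-zF)^{-1}E,\qquad\|B\|\le e^{Cm}.
\]

For $|z|\le1$, the matrix $W=(I-zF_0)^{-1}$ satisfies $\|W\|\le3dn^2$. This is a weak form of a bound of Davies and Simon \cite{DS}, and can be checked directly. In a Schur basis, $W$ is triangular with diagonal entries of modulus at most $n^2$. The matrix $W+W^*$ is positive semidefinite because $\|zF_0\|\le1$. Its Frobenius norm is thus at most its trace, which is at most $2dn^2$. This bounds the off-diagonal part of $W$.

Now let $q=k(d+1)$ and define
\[
A_0=\begin{bmatrix}0&0\\ME&F\end{bmatrix},\qquad
A_1=\begin{bmatrix}-U'(0)&B/M\\ME&F\end{bmatrix}.
\]
Block multiplication gives
\begin{equation}\label{eq:U}
\cU(z):=(I-zA_1)\Psi_0(z)=\begin{bmatrix}U(z)&-zB(I-zF)^{-1}/M\\0&I\end{bmatrix}.
\end{equation}
Choose $M=e^{Cm}$ so large that the upper right block has norm at most $e^{-m}$ on the closed disc. By \eqref{eq:U}, both matrices have spectral radius at most $1-n^{-2}$. Also $\Psi_0$ and $\Psi_1=\Psi_0\cU^{-1}$ are bounded by $H=e^{Cm}$ on the closed disc.

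For small $c_1$, we have $q\le s/2$ and $C_0\log(nH)\le\ell$. Hence Proposition \ref{prop:mask} applies, and its priors are supported on $\cV$, provided that
\begin{equation}\label{eq:need}
\|U-\Pi_0\|\le\tfrac12n^{-C_0}\quad\text{off }\cB,\text{ for an admissible }\Pi_0 .
\end{equation}
The filter used in that proposition is then $\Pi=\Pi_0\oplus I$.

\step{Step 3: An arbitrary regular law.}
A lower bound for one sample size holds for all smaller ones. So take $n=\lfloor c_2s\ell/\log s\rfloor\le s^2$. For small $c_2$, we get $h\ge4C_0\log n$. The hypothesis $\ell\ge C\log s$, with $C$ large, gives \eqref{eq:range}. Define
\[
S(x)=\begin{bmatrix}1-x^2&x^3-2x\\x&1-x^2\end{bmatrix},\qquad
T(x)=(S(x)\oplus1)(1\oplus S(x)).
\]
Then $T$ is a polynomial of degree at most six, and direct calculation shows
\[
\det T\equiv1,\qquad T(0)=I,\qquad T'(0)_{12}=-2,\qquad
T(1)=\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix}.
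\]
Take
\[
U(z)=T\big(1-V(\zeta)/V(1)\big).
\]
The requirements of Step 2 follow from Step 1, because $T^{-1}$ is also a polynomial. Off $\cB$, \eqref{eq:modulus} and \eqref{eq:one} give $|V(\zeta)/V(1)|\le2e^{-h/2}$. Thus $\|U-T(1)\|\le Cn^{-2C_0}$ there, and \eqref{eq:need} holds with the permutation $\Pi_0=T(1)$.

Under prior $0$, $A_{12}=0$. Under prior $1$, $A_{12}$ is a fixed number of modulus $4|V'(1)/V(1)|\ge3h\ge2$. The two mixture laws are within TV distance $0.2$. Under one of the priors, the estimator therefore errs by at least $1$ with probability at least $0.4$. This proves Proposition \ref{prop:any}.

\step{Step 4: The Gaussian coefficient bound.}
The hypotheses of Proposition \ref{prop:gauss} give \eqref{eq:range} and $h\le1/320$. Take $k=1$ and
\[
U(z)=V(\zeta)/V(1/\zeta).
\]
By Step 1, the requirements of Step 2 hold with $d=2m$. Off $\cB$, \eqref{eq:modulus} gives $\big||U|-1\big|\le4^{-m}$. Hence \eqref{eq:need} holds with $\Pi_0=U/|U|$.

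The values of $A_{11}$ under the two priors differ by $|U'(0)|=4|V'(1)/V(1)|\ge3h\ge cs\ell/n$. The coefficient bound follows as in Step 3.

\step{Step 5: The Gaussian prediction bound.}
Suppose that $y=\tan(\omega/2)\in[h,2h]$. Applying \eqref{eq:log} at $\zeta$ and at $1/\zeta$,
\[
|\log U(e^{\mathrm i\omega})-\mathrm i(h/y+hy)|\le10m\delta^2/h^2\le25/m\le1/4 .
\]
So $U$ has argument in $[1/4,7/4]$, and $|1-U|\ge1/5$. Including the negative frequencies, this last inequality holds on a symmetric set $\mathcal E\subset[-\pi,\pi]$ of length at least $2h$.

Consider vectors indexed by $n/2<t\le n$. Let $P$ be the orthogonal projection onto the complement of the span of the coordinate sequences of $w_{t-1}$. Its kernel has dimension at most $s$. Let $a^\top$ be the first row of $A_1$, and define the statistic
\[
v=P\,(a^\top Y_{t-1})_t .
\]
By Proposition \ref{prop:mask}(a), the projection under $P$ of the true regression function of row one is $0$ under prior $0$, and $v$ under prior $1$.

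Under $\QQ$, we have $v=P\psi$, where $\psi_t=a^\top(\Psi_0\epsilon)_{t-1}$ is Gaussian and independent of $P$. By \eqref{eq:U}, the transfer function from the first noise coordinate to $\psi$ is $1-U$. Hence $\operatorname{Cov}(\psi)\succeq\Sigma/25$, where $\Sigma$ is the Toeplitz matrix with symbol $1_{\mathcal E}$. Since $0\preceq\Sigma\preceq I$ and $m$ is large,
\[
\tr(P\Sigma P)\ge\frac{nh}{2\pi}-s\ge\frac{sm}{4000}.
\]
Given $P$, the variable $25\|v\|^2$ stochastically dominates $\sum_i\lambda_ig_i^2$, where the $\lambda_i\in[0,1]$ are the eigenvalues of $P\Sigma P$ and the $g_i$ are independent standard Gaussians. The variance of this sum is at most twice its mean. By Chebyshev's inequality, $\QQ\{\|v\|\ge2r\}\ge0.99$ for $r=c\sqrt{sm}$.

Let $\hat v$ be the projection under $P$ of the estimator's fitted values for row one. If $\|v\|\ge2r$, then $\|\hat v\|\ge r$ or $\|\hat v-v\|\ge r$. Therefore
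\[
\PP_0\{\|\hat v\|\ge r\}+\PP_1\{\|\hat v-v\|\ge r\}\ge0.99-0.2 .
\]
Each event implies $\Pred^+\ge r^2/n$ under the corresponding prior. This proves Proposition \ref{prop:gauss}. \qed

\subsection{Proof of Proposition \ref{prop:upper}.}

We draw each row from a tempered posterior, and analyze it by the exponential moment method of Zhang \cite{Zhang}. Fix a row $\beta^*$ of $A$, and write its regression as $y_t=x_t^\top\beta^*+\varepsilon_t$ with $x_t=Z_{t-1}$. For a candidate $\beta$, put $\Delta=\beta-\beta^*$. Let $\cF_t$ be generated by all the noise up to time $t$, and let $u=1/(10np)$.

\step{Step 1: The loss.}
We need a loss $\phi$, a discrepancy $d$ and a constant $\lambda>0$ such that
\begin{equation}\label{eq:loss}
\E\exp[-2\lambda\{\phi(\varepsilon-a)-\phi(\varepsilon)\}]\le e^{-c_3d(a)}\qquad(a\in\R).
\end{equation}
For parts (b) and (c), take $\phi(x)=d(x)=x^2$ and $\lambda=c_3=1/8$.

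For part (a), let $\phi_0(x)=1-\cos(\min\{|x|/10,\pi\})$ and $f(b)=\E\phi_0(\varepsilon-b)$. Since $100\phi_0''(x)\ge1-x^2/200$ almost everywhere, $f$ is strongly convex on $[-10,10]$. Also $f(0)\le1/200$, while Chebyshev's inequality gives $f(b)\ge\frac34(1-\cos0.8)>1/5$ for $|b|\ge10$. So $f$ has a minimizer $b_*$, and
\[
f(b_*+a)-f(b_*)\ge c\min\{a^2,1\}.
\]
Take $\phi(x)=\phi_0(x-b_*)$ and $d(a)=\min\{a^2,1\}$. The loss difference in \eqref{eq:loss} has modulus at most $2\sqrt{d(a)}$. The bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ now gives \eqref{eq:loss} for small $\lambda$.

\step{Step 2: A basic inequality.}
Fix $0\le n_0\le n/2$, and put
\[
\cL(\beta)=\sum_{t>n_0}\{\phi(y_t-x_t^\top\beta)-\phi(\varepsilon_t)\},\qquad
D(\beta)=\sum_{t>n_0}d(x_t^\top\Delta).
\]
Successive conditioning in \eqref{eq:loss} gives $\E[e^{-2\lambda\cL+c_3D}\mid\cF_{n_0}]\le1$.

Given $\cF_{t-2}$, the variable $x_t^\top\Delta$ is a constant plus $\Delta^\top\epsilon_{t-1}$. By the fourth moment assumption and the Paley--Zygmund inequality, its modulus is at least $c\|\Delta\|$ with conditional probability at least $c$. This is a martingale small-ball property, as in \cite{SMTJR}. Apply it for $t=n_0+2,\dots,n$, which gives at least $n/4$ terms, to obtain
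\[
\E[\exp(-c_3D/2+cn\min\{\|\Delta\|^2,1\})\mid\cF_{n_0}]\le1 .
\]
Put $\Err(\beta)=D(\beta)+n\min\{\|\Delta\|^2,1\}$. The two bounds and the Cauchy--Schwarz inequality give $\E[e^{-\lambda\cL+c\,\Err}\mid\cF_{n_0}]\le1$.

Let $\pi$ be a measure of total mass at most one, computed from $Z_0,\dots,Z_{n_0}$. Put $W=\int e^{-\lambda\cL}d\pi$, and draw $\hat\beta$ from $e^{-\lambda\cL}\pi/W$. The unobserved terms $\phi(\varepsilon_t)$ cancel in this ratio. If $W=0$, return zero. Integrating the preceding bound gives $\E[We^{c\,\Err(\hat\beta)}]\le1$. Hence $\Err(\hat\beta)\le C\log\{1/(uW)\}$ except with probability $u$.

Fix a set $T$ of $s$ indices containing the support of $\beta^*$. Let $S_k=\sum_{t\le k}x_{t,T}x_{t,T}^\top$ and
\[
\cN=\{\beta\in\R^T:\Delta^\top S_n\Delta\le u/n\}.
\]
Except with probability $u$, we have $\sum_t\varepsilon_t^2\le n/u$. Then $\cL\le3$ on $\cN$, for either loss. Thus, except with probability $2u$,
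\begin{equation}\label{eq:basic}
\Err(\hat\beta)\le C\log\frac1{u\,\pi(\cN)} .
\end{equation}

\step{Step 3: A prior for $\log\Gamma\le s$.}
Take $n_0=0$. Choose a support of size $s$ uniformly, and give it iid standard Cauchy coefficients. The entries of $\beta^*$ and the variances of the coordinates of $x_t$ are at most $\Gamma$ in modulus. Hence $\tr S_n\le ns\Gamma/u$ except with probability $u$.

On this event, $\cN$ contains the cube about $\beta^*$ of half-side $u/(ns\sqrt\Gamma)$. The Cauchy density is at least $c/\Gamma^2$ in each coordinate of that cube. So \eqref{eq:basic} gives
\[
\Err(\hat\beta)\le Cs\log(np\Gamma).
\]

\step{Step 4: A prior for $\log\Gamma>s$.}
Take $s\le n_0\le n/2$. We use the first $n_0$ observations as a training sample for the prior, a device familiar from \cite{BP}. Put $r^2=n/u$ for part (a), and $r^2=C\{n_0+\log(1/u)\}$ for parts (b) and (c). In either case, $\sum_{t\le n_0}\varepsilon_t^2\le r^2$ except with probability $u$.

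Choose a support $T'$ of size $s$ uniformly, and then choose $\beta$ uniformly from
\[
\Big\{\beta\in\R^{T'}:\sum_{t\le n_0}(y_t-x_t^\top\beta)^2\le4r^2\Big\}.
\]
Discard supports for which this set has zero volume. All these sets are bounded almost surely, because the data have a joint density and $n_0\ge s$.

On the event just described, every $\beta$ in the support of the prior satisfies
\begin{equation}\label{eq:initial}
\sum_{t\le n_0}(x_t^\top\Delta)^2\le9r^2 .
\end{equation}
Moreover, the set for $T'=T$ contains $\cN$. Comparing volumes,
\[
\pi(\cN)\ge p^{-s}\Big(\frac{\sqrt{u/n}}{3r}\Big)^s\Big(\frac{\det S_{n_0}}{\det S_n}\Big)^{1/2}.
\]
By Proposition \ref{prop:det} and \eqref{eq:basic}, except with total probability $5u$,
\[
\Err(\hat\beta)\le C\{s\log(np)+s^2\log(en/n_0)\}.
\]
For (a) and (b), take $n_0=\lfloor n/2\rfloor$. For (c), take $n_0=s^2$ and add \eqref{eq:initial}. A union bound over the $p$ rows, here and in Step 3, completes the proof. \qed

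\subsection{Proof of Proposition \ref{prop:minimax}.}

The upper bounds follow from Proposition \ref{prop:upper}, since the relevant sample sizes are polynomial in $p$.

\step{Step 1: The term $s\log p$.}
This is the usual Fano argument; compare \cite{RWY}. Let only the first row $\beta$ of $A$ be nonzero, with $\beta_1=0$ and $\|\beta\|=r\le1$. Then $\dep(A)=1+r+r^2\le3$. The Gilbert--Varshamov bound supplies $e^{cs\log p}$ such $s$-sparse vectors at mutual distance at least $r/2$. Draw $\beta$ uniformly among them.

Reveal also the coordinates $2,\dots,p$ of $Z_{-1}$. The data then consist of noise that does not depend on $\beta$, and $n+1$ responses, each of variance $1+r^2$. Their mutual information with $\beta$ is at most
\[
(n+1)\big\{\tfrac12\log(2\pi e(1+r^2))-\mathrm{Ent}(\nu)\big\}.
\]
By \eqref{eq:khinchin}, the differential entropy satisfies $\mathrm{Ent}(\nu)\ge\E\log|\sigma|>-\infty$. With $r=1$, Fano's inequality gives $n^*\ge cs\log p$.

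For Gaussian $\nu$, the information is at most $nr^2$. Take $r^2=cs\log p/n$, so that every rule for identifying $\beta$ fails with probability at least $1/2$. When $n\ge Cs\log p$, the standard singular value bound for Gaussian matrices and a union bound show that, with probability at least $0.99$,
\[
\sum_{t>n/2}(v^\top Z_{t-1})^2\ge n\|v\|^2/8
\]
for all $2s$-sparse $v$ with $v_1=0$. Identify $\beta$ by the nearest vector of fitted values. It follows that $\Pred^+\ge cs\log p/n$ with probability at least $0.49$.

\step{Step 2: The term involving $\ell$.}
If $\ell\le C\log p$, Step 1 already gives all the lower bounds. Otherwise, Proposition \ref{prop:any} gives $n^*\ge cs\ell/\log(2s)$.

For Gaussian noise, apply Proposition \ref{prop:gauss} with $n=\lceil s\ell\rceil\le p$. It gives a constant error in $A_{11}$, so $n^*\ge s\ell$ when $c_0$ is small. In the range of part (b), the same proposition gives the lower bound $cs\ell/n$ for $\Pred^+$, and hence for $\Pred$. Taking the larger of the bounds from the two steps completes the proof. \qed

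\end{document}
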